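\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{\bf How many players must randomize when cohesiveness fails\\ in mixed network coordination/anti-coordination games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary-action game with coordinating and anti-coordinating players on an undirected weighted network is known to have a pure-strategy Nash equilibrium if the coordinating players form a cohesive set. We ask how much of this conclusion survives when all but $k$ of them form a cohesive set.

We prove that there is then a mixed-strategy Nash equilibrium in which at most $\chi k$ players randomize, where $\chi$ is the chromatic number of the network outside the cohesive set. If $k=1$, at most two players need to randomize. The bound $\chi k$ is attained for all $k,\chi\ge2$, even when the $k$ exceptional players miss the cohesiveness threshold by an arbitrarily small margin. Thus two such players can force arbitrarily many others to randomize in every equilibrium. On unweighted networks, at most $N(k)$ players need to randomize, where $N(k)$ is the largest order of a graph with at most $k$ nonpositive eigenvalues. Conversely, for $2\le m\le N(k)/2$, there is an unweighted network on which $O(k\log m)$ exceptional players force $m$ players to randomize.
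\end{abstract}

\section{Introduction}

In a mixed network coordination/anti-coordination (CAC) game, each node of an undirected weighted graph picks one of two actions. Coordinating players gain by matching their neighbors and anti-coordinating players gain by differing from them. Either population alone plays a potential game and has a pure-strategy equilibrium. Together they may have none, since a single link between players of opposite types is the matching pennies game.

Arditti, Como, Fagnani and Vanelli \cite{ACFV} showed that a pure-strategy equilibrium exists whenever the coordinating players form a cohesive set in the sense of Morris \cite{Morris}. Their theorem places no restriction on the number of anti-coordinating players or on the links among them. It does constrain every coordinating player, and one violation can destroy all pure-strategy equilibria. One may still hope that the damage is limited: if only a few coordinating players lie outside a cohesive set, perhaps only a few players have to randomize.

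In this paper, we determine how far the theorem can be extended in this direction. Let $k$ be the number of coordinating players left out of a cohesive set of coordinating players. The smallest number of randomizing players in an equilibrium is, in the worst case over weighted networks,
\[
0\ \text{ if }k=0,\qquad 2\ \text{ if }k=1,\qquad \text{unbounded if }k\ge2 .
\]

Theorem \ref{th:upper} gives the reason for the first two values. There is always an equilibrium in which the weight matrix of the randomizing players has at most $k$ nonpositive eigenvalues. In such an equilibrium at most $\chi k$ players randomize, where $\chi$ is the chromatic number of the network outside the cohesive set. Theorem \ref{th:lower} is the matching lower bound. It attains $\chi k$ exactly for all $k,\chi\ge2$ and every common threshold, with a coordinating population that is arbitrarily close to being cohesive. Theorem \ref{th:simple} treats unweighted networks. There the number of players who must randomize is bounded in terms of $k$ alone, and the eigenvalue bound is sharp up to a factor of two and a logarithmic factor in the number of exceptional players. Theorem \ref{th:het} covers heterogeneous thresholds.

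\subsection{Related work}

For threshold $\frac12$ on unweighted graphs, the CAC game is also called the fashion game. Deciding whether it has a pure-strategy equilibrium is NP-hard \cite{CY}, and sufficient conditions based on homophily appear in \cite{ZCQY}. The results of \cite{ACFV} have been extended to directed and signed networks \cite{robust,signed}, and similar conditions allowing for stubborn players are given in \cite{CSZ}. These existence results concern pure strategies and give no information once their hypotheses fail. We are not aware of earlier bounds on the number of players who must randomize in a CAC game.

CAC games are strategically equivalent to two-team zero-sum polymatrix games \cite{CD}, whose computational complexity is studied in \cite{HMN,BCCH}. We use the familiar fact that equilibria of such games are the first-order min-max points of a quadratic function. To select one of them, we use a standard principle of critical point theory: a saddle with $k$ descending directions contains a critical point of Morse index $k$ (see, e.g., \cite{LS}).

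Charles, Farber, Johnson and Kennedy-Shaffer \cite{CFJK1} proved that an unweighted graph with at most $k$ nonpositive eigenvalues has bounded order. They also showed that this fails for weighted graphs, already for $k=2$ \cite{CFJK2}. Larger unweighted examples were found recently in \cite{EKPS}. These matrix results underlie the contrast between our weighted and unweighted bounds. What we add is their connection with equilibria, in both directions. The lower bounds, in particular, require control of \emph{every} equilibrium of the game.

\section{Problem formulation}

\subsection{Definition of the game}

A network is a finite graph $\mc G=(\mc V,\mc E,W)$ whose weight matrix $W$ is symmetric and nonnegative with zero diagonal. Its links are the pairs $\{i,j\}$ with $W_{ij}>0$. It is \emph{unweighted} if all entries of $W$ are $0$ or $1$. We write $w_i^{\mc U}=\sum_{j\in\mc U}W_{ij}$ and $w_i=w_i^{\mc V}$. The submatrix of $W$ with rows in $\mc U$ and columns in $\mc U'$ is $W_{\mc U\mc U'}$.

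The nodes are split into a set $\mc R$ of coordinating players, with $\delta_i=1$, and a set $\mc S$ of anti-coordinating players, with $\delta_i=-1$. As in \cite{ACFV}, the CAC game with threshold $r\in(0,1)$ has actions $x_i\in\{0,1\}$ and utilities
\begin{equation}\label{eq:u}
u_i(x)=\delta_i\sum_{j\in\mc V}W_{ij}\big((1-r)x_ix_j+r(1-x_i)(1-x_j)\big).
\end{equation}

A mixed-strategy profile is a vector $p\in[0,1]^{\mc V}$, where $p_i$ is the probability that $i$ plays $1$. The expected gain of player $i$ from playing $1$ instead of $0$ is $\delta_ih_i(p)$, where
\[
h_i(p)=\sum_{j\in\mc V}W_{ij}(p_j-r).
\]
Hence $p$ is a mixed-strategy Nash equilibrium, from now on an \emph{equilibrium}, if and only if for every $i$
\begin{equation}\label{eq:NE}
p_i<1\ \Rightarrow\ \delta_ih_i(p)\le0,\qquad\quad p_i>0\ \Rightarrow\ \delta_ih_i(p)\ge0 .
\end{equation}
Player $i$ \emph{randomizes} if $0<p_i<1$. The profile $p=r\one$ is always an equilibrium, and in it everybody randomizes. We look for equilibria with as few randomizing players as possible.

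A set $\mc C\subseteq\mc V$ is \emph{$r$-cohesive} if $w_i^{\mc C}\ge rw_i$ for all $i\in\mc C$. The empty set is $r$-cohesive. By \cite[Theorem 1]{ACFV}, there is an equilibrium in which nobody randomizes if $\mc R$ is $r$-cohesive or $(1-r)$-cohesive.

\subsection{Some examples}

The number of randomizing players can vary widely among the equilibria of one game.

\begin{example}\label{ex:star}
Let $r=\frac12$ and take an unweighted star with a coordinating center and an odd number $m$ of anti-coordinating leaves. If the center favors one action, all leaves take the other one and the center wants to switch. So the equilibria are the profiles in which the center plays $\frac12$ and the probabilities of the leaves sum to $m/2$. The number of randomizing players ranges from $2$ to $m+1$.
\end{example}

The next example shows that the number of players violating the cohesiveness inequality does not control the amount of randomization. This is so even on trees, and even under the additional hypothesis of the convergence theorem of \cite{ACFV}. For $r=\frac12$, that hypothesis is that $\mc R$ is \emph{indecomposable}: in every partition of $\mc R$ into two nonempty sets, one part $\mc U$ contains a player $i$ with $w_i^{\mc U}+w_i^{\mc S}<w_i/2$.

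\begin{example}\label{ex:tree}
Let $r=\frac12$ and let $\mc R$ be a star with $m$ leaves and links of weight $2$. Give each coordinating player her own anti-coordinating neighbor, through a link of weight $2m+1$ for the center and of weight $1$ for a leaf. Only the center violates $w_i^{\mc R}\ge w_i/2$. The set $\mc R$ is indecomposable, because every partition separates some leaf from the center.

If the center favors one action, her anti-coordinating neighbor takes the other one and outweighs all the leaves. So the center plays $\frac12$ in every equilibrium. Each leaf then plays matching pennies with her own anti-coordinating neighbor, and both play $\frac12$. Indifference of the center forces the last player to play $\frac12$ too. Thus all $2m+2$ players randomize in the unique equilibrium.
\end{example}

\section{Main results}

In Example \ref{ex:tree} the leaves owe their cohesiveness to the center, and $\mc R$ has no nonempty cohesive subset. This suggests the following measure of the failure of cohesiveness.

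\begin{definition}[defect]
The \emph{defect} of a CAC game is the minimum of $|\mc R\setminus\mc C|$ over all $\mc C\subseteq\mc R$ that are $r$-cohesive or $(1-r)$-cohesive.
\end{definition}

The hypothesis of \cite[Theorem 1]{ACFV} is that the defect is zero. For a symmetric matrix $A$, let $\nu(A)$ be the number of its nonpositive eigenvalues, counted with multiplicity.

\begin{theorem}\label{th:upper}
In a CAC game with threshold $r$, let $\mc C\subseteq\mc R$ be $r$-cohesive (respectively, $(1-r)$-cohesive), and let $k=|\mc R\setminus\mc C|$. There is an equilibrium in which all players of $\mc C$ play $1$ (respectively, $0$) and the set $\mc M$ of randomizing players satisfies
\begin{equation}\label{eq:inertia}
\nu(W_{\mc M\mc M})\le k .
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $|\mc M|\le\chi k$, where $\chi$ is the chromatic number of the subgraph induced by $\mc V\setminus\mc C$;
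\item[(ii)] $|\mc M|\le2$ if $k=1$.
\end{enumerate}
\end{theorem}

The case $k=0$ is the existence theorem of \cite{ACFV}. For general $k$, at most $2k$ players need to randomize on a bipartite network and at most $4k$ on a planar one, whatever the weights. Example \ref{ex:star} shows that (ii) is sharp. Our main lower bound is that (i) is sharp as well.

\begin{theorem}\label{th:lower}
Let $r\in(0,1)$ and $\varepsilon>0$, and let $k,\chi\ge2$ be integers. There is a CAC game with threshold $r$ on a weighted network with $\chi k+2$ nodes such that:
\begin{enumerate}
\item[(a)] $\mc R$ is the disjoint union of $\mc C$ and $\mc K$, where $|\mc C|=2$, $|\mc K|=k$, and $\mc C$ is both $r$-cohesive and $(1-r)$-cohesive;
\item[(b)] $w_i^{\mc R}\ge(\min\{r,1-r\}-\varepsilon)\,w_i$ for all $i\in\mc K$;
\item[(c)] the subgraph induced by $\mc V\setminus\mc C$ has chromatic number $\chi$;
\item[(d)] in every equilibrium, all $\chi k$ players outside $\mc C$ randomize.
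\end{enumerate}
\end{theorem}

Take $k=2$ and $\chi$ large. Then relaxing the cohesiveness inequality by $\varepsilon$ at two players turns a guarantee that nobody has to randomize into a game where all but two players must. In this case the anti-coordinating players can be labeled by consecutive integers, and their weights are $W_{jl}=(j-l)^2-1$ for $j\ne l$.

On unweighted networks this cannot happen. Let $N(k)$ be the largest order of an unweighted graph whose adjacency matrix $A$ has $\nu(A)\le k$. It is proved in \cite{CFJK1} that $N(1)=2$, $N(2)=5$, $N(3)=9$, and that $N(k)$ is less than the Ramsey number $R(k+1,k+2)\le4^k$. (In the notation of that paper, $N(k)=NPO(k+1)-1$.)

\begin{theorem}\label{th:simple}
There is an absolute constant $c$ such that the following hold for all $k\ge1$.
\begin{enumerate}
\item[(i)] Every CAC game of defect at most $k$ on an unweighted network has an equilibrium in which at most $N(k)$ players randomize.
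\item[(ii)] For every integer $m$ with $2\le m\le N(k)/2$, there is a CAC game with threshold $\frac12$ on an unweighted network, of defect at most $ck\log m$, such that at least $m$ players randomize in every equilibrium.
\end{enumerate}
\end{theorem}

Let $M(k)$ be the worst case, over unweighted games of defect at most $k$, of the least number of randomizing players in an equilibrium. Part (i), and part (ii) with $m$ polynomial in $k$, give the equality in
\[
\limsup_{k\to\infty}\frac{\log M(k)}{\log k}=\limsup_{k\to\infty}\frac{\log N(k)}{\log k}\ge\frac73 ,
\]
where the value $+\infty$ is allowed. The inequality follows from \cite[Theorem 1.5]{EKPS}, which provides graphs with $k$ negative and $\Omega(k^{7/3})$ positive eigenvalues for arbitrarily large $k$. Indeed, a largest nonsingular principal submatrix of such an adjacency matrix has order $\Omega(k^{7/3})$ and at most $k$ nonpositive eigenvalues. So no quadratic function of the defect bounds the number of players who must randomize, even on unweighted networks with $r=\frac12$.

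\section{Outline of proofs and extensions}

This section states the three lemmas on which the results rest. Complete proofs are in the Appendix.

The proof in \cite{ACFV} freezes the coordinating players and optimizes the potential of the others. We can freeze only $\mc C$. The remaining game is governed by a single quadratic function, which $k$ players try to increase and the others try to decrease. Replacing the constraints $0\le p_i\le1$ by penalties gives a saddle with $k$ descending directions. We then apply the following standard fact, whose short proof we include.

\begin{lemma}\label{lem:morse}
Let $f=q+g$ be a smooth function on $\R^n$, where $q$ is a nondegenerate quadratic form with $k$ negative eigenvalues and $\nabla g$ is bounded. If all critical points of $f$ are nondegenerate, then $f$ has a critical point whose Hessian has exactly $k$ negative eigenvalues.
\end{lemma}

The penalties vanish on the randomizing players, so the corresponding block of the Hessian is essentially $W_{\mc M\mc M}$. This yields \eqref{eq:inertia}.

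For the lower bounds, we use mutually nonadjacent coordinating players to impose linear constraints on the anti-coordinating ones.

\begin{lemma}\label{lem:rigid}
Let $p$ be an equilibrium, let $\mc K\subseteq\mc R$ satisfy $W_{\mc K\mc K}=0$, and let $\mc T\subseteq\mc S$. Let $p^*\in[0,1]^{\mc V}$ agree with $p$ outside $\mc K\cup\mc T$. Suppose that $h_i(p^*)=0$ for all $i\in\mc K\cup\mc T$, and that $\mu\le p_i^*\le1-\mu$ for all $i\in\mc K$. Then $v=p_{\mc T}-p^*_{\mc T}$ satisfies
\begin{equation}\label{eq:rigid}
v^\top W_{\mc T\mc T}\,v+\mu\,\|W_{\mc K\mc T}\,v\|_1\le0 .
\end{equation}
\end{lemma}

It remains to design networks in which \eqref{eq:rigid} forces $v=0$. For this, $W_{\mc T\mc T}$ must be positive definite on the kernel of $W_{\mc K\mc T}$, although its diagonal is zero. For Theorem \ref{th:lower} we obtain such weights from squared distances between lattice points. For Theorem \ref{th:simple} both matrices must have entries in $\{0,1\}$, and the next lemma extracts them from any graph with few nonpositive eigenvalues.

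\begin{lemma}\label{lem:bits}
Let $m\ge2$ and $n=2m\le N(k)$. There are an unweighted graph on $m$ nodes, with adjacency matrix $A$, and a matrix $B\in\{0,1\}^{\ell\times m}$ with $\ell=O(\min\{k,n\}\log n)$, such that
\begin{equation}\label{eq:bits}
v^\top Av\ge\frac{\|v\|_2^2}{2n^3}-8n^3\|Bv\|_1^2\qquad\text{for all }v\in\R^m .
\end{equation}
\end{lemma}

Links of weight one give the coordinating players little leverage. We compensate by placing the target $p^*_{\mc T}$ close to zero. Then $v$ is almost nonnegative, so $v^\top Av$ cannot be very negative, and a little leverage is enough.

Finally, as in \cite{ACFV}, one can give each player her own threshold $r_i\in(0,1)$. One then replaces $r$ by $r_i$ in \eqref{eq:u}, in $h_i$ and in the cohesiveness inequalities for player $i$. Lemma \ref{lem:rigid} holds with the same proof.

\begin{theorem}\label{th:het}
Theorem \ref{th:upper} and Theorem \ref{th:simple}(i) hold with heterogeneous thresholds. Moreover, for every $k\ge1$ there is an unweighted CAC game with heterogeneous thresholds and $k(k+3)/2$ players, $k$ of them coordinating, in whose unique equilibrium everybody randomizes. With heterogeneous thresholds, the bound $N(k)$ is therefore attained exactly for $k=1,2,3$.
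\end{theorem}

\section{Conclusion}

The existence theorem of \cite{ACFV} is the case $k=0$ of a spectral statement: in some equilibrium, the network of randomizing players has no more nonpositive eigenvalues than the defect. On weighted networks the resulting bounds, $2$ for $k=1$ and $\chi k$ for $k,\chi\ge2$, cannot be improved. On unweighted networks the problem reduces to the growth of $N(k)$, up to the losses stated in Theorem \ref{th:simple}. We have not determined that growth. Our results concern exact equilibria, and they leave open whether a natural learning rule finds an equilibrium satisfying \eqref{eq:inertia}.

\appendix
\section*{Appendix}

\emph{Notation for proofs.} We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix. By \emph{interlacing} we mean that passing to a principal submatrix of a symmetric matrix increases neither the number of negative eigenvalues nor the number of nonpositive ones.

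\begin{proof}[Proof of Lemma \ref{lem:morse}]
Let $\zeta$ be a smooth function equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. For $\rho\ge1$, set $\tilde f(x)=q(x)+\zeta(x/\rho)g(x)$. Since $g$ grows at most linearly, the gradient of the second term is bounded independently of $\rho$. Since $q$ is nondegenerate, there is therefore a $\rho_0$, independent of $\rho$, such that $\|\nabla\tilde f(x)\|\ge1$ whenever $\|x\|\ge\rho_0$.

Fix $\rho>\rho_0$. Then $\tilde f$ satisfies the Palais--Smale condition. Its critical points lie in an open ball on which $\tilde f=f$, so they are nondegenerate and finite in number.

Let $b$ exceed both $|q|$ and $|\tilde f|$ on the ball of radius $2\rho$. Then $\{\tilde f\le b\}=\{q\le b\}$, which is star-shaped. Likewise $\{\tilde f\le-b\}=\{q\le-b\}$, which is homotopy equivalent to the sphere $S^{k-1}$ (empty if $k=0$). So this pair of sets has nonzero relative homology in degree $k$.

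By the main theorem of Morse theory for Palais--Smale functions \cite{Palais}, the first set is obtained from the second, up to homotopy, by attaching one cell for each critical point. The dimension of the cell is the number of negative eigenvalues of the Hessian at that point. Some cell must have dimension $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We allow heterogeneous thresholds. Fix $p_i=1$ on $\mc C$ in the first case and $p_i=0$ on $\mc C$ in the second. Whatever the others play, a player $i\in\mc C$ has $h_i(p)\ge w_i^{\mc C}-r_iw_i\ge0$ in the first case and $h_i(p)\le(1-r_i)w_i-w_i^{\mc C}\le0$ in the second. So she satisfies \eqref{eq:NE}.

Let $\mc U=\mc V\setminus\mc C$, which we may assume nonempty, and regard
\[
\Phi(p)=\tfrac12p^\top Wp-\sum_{i}r_iw_ip_i
\]
as a function of $p_{\mc U}\in\R^{\mc U}$. Its partial derivatives are the functions $h_i$. Choose a smooth $\psi:\R\to\R$ with $\psi=0$ on $[0,1]$, $\psi''>0$ outside $[0,1]$, and $\psi''=1$ outside $[-1,2]$. Then $\psi'(t)-t$ is bounded, $\psi'<0$ on $(-\infty,0)$, and $\psi'>0$ on $(1,\infty)$. For large $\Lambda$, define
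\[
f_\Lambda(p_{\mc U})=\Phi(p)-\frac{\|p_{\mc U}\|^2}{2\Lambda}+a^\top p_{\mc U}-\Lambda\sum_{i\in\mc U}\delta_i\psi(p_i).
\]
By Sard's theorem we can choose $a=a(\Lambda)$ with $\|a\|\le1/\Lambda$ so that all critical points of $f_\Lambda$ are nondegenerate.

Up to a function with bounded gradient, $f_\Lambda$ is the quadratic form with Hessian $W_{\mc U\mc U}-\Lambda^{-1}I-\Lambda\,\mathrm{diag}(\delta_i)$. For large $\Lambda$ this matrix is nonsingular and has exactly $k$ negative eigenvalues. Lemma \ref{lem:morse} gives a critical point $p^\Lambda$ at which the Hessian of $f_\Lambda$ has exactly $k$ negative eigenvalues. It satisfies
\begin{equation}\label{eq:crit}
\delta_i\big(h_i(p^\Lambda)-p_i^\Lambda/\Lambda+a_i\big)=\Lambda\,\psi'(p_i^\Lambda),\qquad i\in\mc U .
\end{equation}

Apply \eqref{eq:crit} to the $i\in\mc U$ maximizing $|p_i^\Lambda|$. This gives $\Lambda(|p_i^\Lambda|-c_1)\le c_2(1+|p_i^\Lambda|)$, with $c_1,c_2$ independent of $\Lambda$. So the points $p^\Lambda$ stay bounded, and they converge to some $p$ along a sequence $\Lambda\to\infty$. Dividing \eqref{eq:crit} by $\Lambda$ gives $\psi'(p_i)=0$, hence $p\in[0,1]^{\mc V}$. If $i\in\mc U$ and $p_i<1$, then eventually $\psi'(p_i^\Lambda)\le0$, and \eqref{eq:crit} gives $\delta_ih_i(p)\le0$. In the same way, $p_i>0$ gives $\delta_ih_i(p)\ge0$. Thus $p$ is an equilibrium.

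Let $\mc M$ be its set of randomizing players. Eventually $p_i^\Lambda\in(0,1)$ for all $i\in\mc M$. The principal submatrix of the Hessian of $f_\Lambda$ at $p^\Lambda$ indexed by $\mc M$ is then $W_{\mc M\mc M}-\Lambda^{-1}I$. By interlacing, it has at most $k$ negative eigenvalues. Each nonpositive eigenvalue of $W_{\mc M\mc M}$ produces one of them, which proves \eqref{eq:inertia}.

A set of pairwise nonadjacent players in $\mc M$ indexes a zero principal submatrix, so it has at most $k$ elements by interlacing. Summing over color classes gives (i).

For (ii), suppose that $|\mc M|\ge3$, and let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues of a $3\times3$ principal submatrix of $W_{\mc M\mc M}$. They sum to zero, and $\lambda_1\ge|\lambda_3|$ by the Perron--Frobenius theorem. Hence $\lambda_2\le0$, and \eqref{eq:inertia} gives $k\ge2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
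Write $A=W_{\mc T\mc T}$, $B=W_{\mc K\mc T}$ and $y=p_{\mc K}-p^*_{\mc K}$. The hypotheses give
\begin{equation}\label{eq:fields}
h_{\mc K}(p)=Bv,\qquad h_{\mc T}(p)=Av+B^\top y .
\end{equation}
Let $i\in\mc K$. If $(Bv)_i>0$, then $p_i=1$ and $y_i\ge\mu$. If $(Bv)_i<0$, then $p_i=0$ and $y_i\le-\mu$. Hence $y^\top Bv\ge\mu\|Bv\|_1$.

Let $j\in\mc T$. If $h_j(p)>0$, then $p_j=0$ and $v_j\le0$. If $h_j(p)<0$, then $p_j=1$ and $v_j\ge0$. Hence
\[
0\ge v^\top h_{\mc T}(p)=v^\top Av+y^\top Bv\ge v^\top Av+\mu\|Bv\|_1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Let $\mu=\min\{r,1-r\}$. We may assume $\varepsilon<\mu$. Define $\theta>0$ by $\theta/(1+\theta)=\mu-\varepsilon$, so that $\theta(1-\mu)<\mu$.

\textbf{Step I: the network.} Let $\mc K=\{1,\dots,k\}$ and $\mc S=\{1,\dots,\chi-1\}\times\{1,\dots,k\}$. Put $m=|\mc S|$ and $L=2\chi+1$. With $e_1,\dots,e_k$ the standard basis of $\R^k$, assign to $j=(a,i)\in\mc S$ the point
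\[
t_j=e_i+2a\,e_1+2(\chi-a)\,e_2 .
\]
These are distinct nonnegative integer vectors with coordinate sum $L$. So $\|t_j-t_l\|^2\ge2$ for $j\ne l$, and equality holds whenever $j$ and $l$ have the same first component. For distinct $j,l\in\mc S$ and for $i\in\mc K$, set
\[
W_{jl}=\tfrac12\|t_j-t_l\|^2-1,\qquad W_{ij}=\frac{3mL}{\mu}\,(t_j)_i .
\]
Let $\mc C=\{o,o'\}$ and set $W_{oi}=\theta w_i^{\mc S}$ for $i\in\mc K\cup\mc S$. Take $W_{oo'}$ large enough for (a) to hold. There are no other links.

Each $i\in\mc K$ has $w_i^{\mc R}/w_i=\theta/(1+\theta)$, which gives (b). The sets $\mc K$ and $\{a\}\times\{1,\dots,k\}$ form a proper coloring of $\mc V\setminus\mc C$ with $\chi$ colors. So (c) will follow from (d) and Theorem \ref{th:upper}(i).

\textbf{Step II: an inequality.} Let $v\in[-1,1]^{\mc S}$, and put $\sigma=\sum_jv_j$ and $\tau=\sum_jv_jt_j$. Expanding the squared distances, and using $W_{jj}=0$, gives
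\[
v^\top W_{\mc S\mc S}\,v=\|v\|^2-\sigma^2+\sigma\sum_jv_j\|t_j\|^2-\|\tau\|^2 .
\]
The coordinates of $\tau$ sum to $L\sigma$, so $|\sigma|\le\|\tau\|_1/L$. We also have $|\sigma|\le m$, $\|t_j\|\le L$ and $\|\tau\|_1\le mL$. Each of the last three terms is therefore at most $mL\|\tau\|_1$ in absolute value. Since $\mu\|W_{\mc K\mc S}v\|_1=3mL\|\tau\|_1$, we obtain
\begin{equation}\label{eq:coercive}
v^\top W_{\mc S\mc S}\,v+\mu\|W_{\mc K\mc S}\,v\|_1\ge\|v\|^2 .
\end{equation}

\textbf{Step III: the equilibria.} Let $p$ be any equilibrium. Let $p^*$ agree with $p$ on $\mc C$, and set
\[
p_i^*=r\quad(i\in\mc K),\qquad p_j^*=r-\theta(p_o-r)\quad(j\in\mc S).
\]
As $\theta|p_o-r|\le\theta(1-\mu)<\mu$, we have $0<p_j^*<1$. For $i\in\mc K\cup\mc S$,
\[
h_i(p^*)=W_{oi}(p_o-r)-w_i^{\mc S}\,\theta(p_o-r)=0 .
\]
Lemma \ref{lem:rigid} with $\mc T=\mc S$, together with \eqref{eq:coercive}, gives $p_{\mc S}=p^*_{\mc S}$. So all players of $\mc S$ randomize.

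They are then indifferent, and \eqref{eq:fields} shows that $p_{\mc K}-p^*_{\mc K}$ is orthogonal to every $t_j$. The points $t_{(1,1)},\dots,t_{(1,k)}$ are the columns of a matrix $I+z\one^\top$ with $z\ge0$, whose determinant is $1+\one^\top z>0$. Hence $p_{\mc K}=r\one$, which completes (d).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bits}]
By the definition of $N(k)$ and interlacing, there is an $n\times n$ adjacency matrix $H$ with $\nu(H)\le k$. Its eigenvalues have absolute value at most $n-1$. The product of the nonzero ones is a nonzero integer, being a coefficient of the characteristic polynomial up to sign. If $s$ eigenvalues lie in $(0,1/n)$, it follows that $1\le n^{-s}n^{n-s}$, so $s\le m$.

Obtain $P$ from the spectral decomposition of $H$ by replacing each nonpositive eigenvalue with $1$. Then $H=P-U^\top U$, where $U$ has at most $\min\{k,n\}$ rows and entries in $[-n,n]$. The matrix $P$ is positive definite, and at least $m$ of its eigenvalues are $1/n$ or larger. Thus $P-n^{-1}V^\top V$ is positive semidefinite for some $m\times n$ matrix $V$ with orthonormal rows.

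We select nodes by the maximal-volume argument of \cite{GTZ}. Choose a set $\mc T$ of $m$ columns such that the square submatrix $V_{\mc T}$ maximizes $|\det V_{\mc T}|$. By Cramer's rule, $V=V_{\mc T}Y$ where $Y$ has entries in $[-1,1]$. As $VV^\top=I$, we get $\|V_{\mc T}^{-1}\|=\|YV^\top\|\le n$. Let $A=H_{\mc T\mc T}$, and let $U_{\mc T}$ consist of the columns of $U$ in $\mc T$. Then
\[
v^\top Av\ge n^{-3}\|v\|^2-\|U_{\mc T}v\|^2 .
\]

Round each entry of $U_{\mc T}$ to a nearest multiple of $n^{-4}$, and call the result $\tilde U$. Then $\|U_{\mc T}-\tilde U\|\le n^{-3}$, and the numbers $n^4(\tilde U_{aj}+n)$ are integers in $[0,2n^5]$. For each row index $a$ and each binary position, give $B$ one row listing the digits of these integers in that position. Add the all-one row. Then $B$ has $O(\min\{k,n\}\log n)$ rows.

Each row of $\tilde U$ is a linear combination of rows of $B$ with coefficients of absolute value at most $2n$. Hence $\|\tilde Uv\|^2\le4n^3\|Bv\|_1^2$, and
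\[
\|U_{\mc T}v\|^2\le8n^3\|Bv\|_1^2+2n^{-6}\|v\|^2 .
\]
Since $2n^{-6}\le\frac12n^{-3}$, this proves \eqref{eq:bits}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:simple}]
Part (i) is immediate from \eqref{eq:inertia}. For (ii), take $n$, $A$ and $B$ from Lemma \ref{lem:bits}, and call the node set $\mc T$. Append to $B$ the $O(\log m)$ rows that list the binary digits of the degrees $A\one$, and delete all zero rows. This preserves \eqref{eq:bits} and the bound on the number $\ell$ of rows. It also provides a vector $\beta\ge0$, whose nonzero entries are the place values of the appended rows, such that
\[
B^\top\beta=A\one,\qquad\|\beta\|_1\le2m .
\]
Let $b$ be the least positive integer with $2^b\ge128\,n^5\ell^2b^2$, and put $\eta=2^{-b}$. Since $\ell=O(n\log n)$, we have $b=O(\log m)$.

We will force the players of $\mc T$ to play $\eta$. With threshold $\frac12$ and unit weights, this needs auxiliary players who supply fractional offsets, in the spirit of the arithmetic gadgets of \cite{DGP}. It also needs neighbors with fixed actions, as in \cite{CSZ}.

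\textbf{Step I: binary fractions.} Let $\mc F=\{f_s,f_s',f_s'':1\le s\le b\}$. Let $\Gamma$ be the $3b\times3b$ matrix with entries in $\{0,1\}$ that maps $z\in\R^{\mc F}$ to the numbers
\[
\alpha_s=z_{f_s}+z_{f_s''},\qquad\alpha_s'=z_{f_s'}+z_{f_s''},\qquad\gamma_s=z_{f_1}+\dots+z_{f_s}+z_{f_s'} .
\]
The partial sums $\Sigma_s=z_{f_1}+\dots+z_{f_s}$, with $\Sigma_0=0$, obey $2\Sigma_s-\Sigma_{s-1}=\gamma_s+\alpha_s-\alpha_s'$. Solving this recursion gives $|\Sigma_s|\le\frac12\|\Gamma z\|_1$. Since $z_{f_s}=\Sigma_s-\Sigma_{s-1}$, $z_{f_s'}=\gamma_s-\Sigma_s$ and $z_{f_s''}=\alpha_s-z_{f_s}$, we get
\begin{equation}\label{eq:gamma}
\|z\|_\infty\le2\|\Gamma z\|_1 .
\end{equation}
So $\Gamma$ is invertible and the entries of $\Gamma^{-1}$ lie in $[-2,2]$. The vector $\phi$ with $\phi_{f_s}=\phi_{f_s'}=2^{-s}$ and $\phi_{f_s''}=1-2^{-s}$ satisfies $\Gamma\phi=\one$.

Each number $1-\eta(B\one)_i$ is a multiple of $2^{-b}$ in $(0,1)$. Their binary expansions give a matrix $D\in\{0,1\}^{\ell\times\mc F}$, with at most $b$ ones in each row, such that $\eta B\one+D\phi=\one$.

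\textbf{Step II: the main players.} The players of $\mc T\cup\mc F$ are anti-coordinating, and the only links among them are those of $A$. Add a set $\mc K$ of $\ell+3b$ mutually nonadjacent coordinating players with
\[
W_{\mc K,\,\mc T\cup\mc F}=\begin{pmatrix}B&D\\0&\Gamma\end{pmatrix}.
\]
On $\mc V_0=\mc K\cup\mc T\cup\mc F$, define
\[
p^*_{\mc T}=\eta\one,\qquad p^*_{\mc F}=\phi,\qquad
p^*_{\mc K}=\tfrac12\one+\eta\begin{pmatrix}-\beta\\ (\Gamma^\top)^{-1}D^\top\beta\end{pmatrix}.
\]
The entries of $p^*_{\mc K}$ differ from $\frac12$ by at most $12bm\eta\le\frac14$.

For every $i\in\mc V_0$, the sum $\sum_{j\in\mc V_0}W_{ij}p_j^*$ is an integer multiple of $\frac12$. Indeed, on $\mc K$ it equals $1$. On $\mc T$ the terms containing $\eta$ add up to $\eta(A\one-B^\top\beta)=0$, and on $\mc F$ they add up to $\eta(-D^\top\beta+D^\top\beta)=0$. Therefore
\[
d_i=\sum_{j\in\mc V_0}W_{ij}(2p_j^*-1)
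\]
is an integer with $|d_i|\le n_0$, where $n_0=|\mc V_0|$.

\textbf{Step III: the cohesive set.} Add a set $\mc Q_1$ of $n_0$ coordinating players, a set $\mc Q_0$ of $n_0$ anti-coordinating players, and a clique $\mc Z$ of $n_0+1$ coordinating players. Link every member of $\mc Z$ to every member of $\mc Q_0\cup\mc Q_1$. Link $i\in\mc V_0$ to $d_i$ members of $\mc Q_0$ if $d_i>0$, and to $-d_i$ members of $\mc Q_1$ if $d_i<0$.

The network is unweighted and $\mc Z\cup\mc Q_1$ is $\frac12$-cohesive. So the game with threshold $\frac12$ has defect at most $\ell+3b=O(k\log m)$. Extend $p^*$ by $1$ on $\mc Z\cup\mc Q_1$ and by $0$ on $\mc Q_0$. Then $h_i(p^*)=0$ for all $i\in\mc V_0$.

\textbf{Step IV: the equilibria.} Let $p$ be an equilibrium. For $i,j\in\mc Z$ we have $h_i(p)-h_j(p)=p_j-p_i$. If $p_i>p_j$, then \eqref{eq:NE} gives $h_i(p)\ge0\ge h_j(p)$, a contradiction. So $p$ is constant on $\mc Z$. If the constant lies in $(0,1)$, then at least $|\mc Z|>m$ players randomize and we are done.

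Otherwise, by the symmetry $p\mapsto\one-p$, we may assume that $p=1$ on $\mc Z$. As $|\mc Z|>n_0$, this forces $p=1$ on $\mc Q_1$ and $p=0$ on $\mc Q_0$. Put
\[
v=p_{\mc T}-\eta\one,\qquad z=p_{\mc F}-\phi,\qquad E=\|Bv+Dz\|_1+\|\Gamma z\|_1 .
\]
Lemma \ref{lem:rigid}, applied to $\mc K$ and $\mc T\cup\mc F$ with $\mu=\frac14$, gives $v^\top Av+E/4\le0$. The entries of $v$ lie in $[-\eta,1]$, so $v^\top Av\ge-\eta m^2$. Hence $E\le4\eta m^2=\eta n^2$. By \eqref{eq:gamma}, $\|Dz\|_1\le2\ell b\|\Gamma z\|_1$, so $\|Bv\|_1\le2\ell bE$. Now \eqref{eq:bits} and the choice of $b$ give
\[
0\ \ge\ \frac{\|v\|^2}{2n^3}+E\Big(\frac14-32n^3\ell^2b^2E\Big)\ \ge\ \frac{\|v\|^2}{2n^3}.
\]
Thus $v=0$, and all $m$ players of $\mc T$ randomize.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:het}]
Theorem \ref{th:upper} was proved above for heterogeneous thresholds, and Theorem \ref{th:simple}(i) follows from it.

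For the second claim we use a disjointness graph, a variant of the Kneser-graph construction in \cite{CFJK1}. Let $\mc R=\{1,\dots,k\}$, and let $\mc S$ consist of the $m=k(k+1)/2$ subsets of $\mc R$ of size one or two. Link each subset to its elements and to the subsets disjoint from it. Fix $0<\eta<1/(4m^2)$, and let $p^*$ equal $\frac12$ on $\mc R$ and $\eta$ on $\mc S$. Choose the thresholds $r_i=(Wp^*)_i/w_i\in(0,1)$, so that $h(p^*)=0$.

Write $A=W_{\mc S\mc S}$ and $B=W_{\mc R\mc S}$. By inclusion--exclusion, for all $v\in\R^{\mc S}$,
\[
v^\top Av=(\one^\top v)^2-\|Bv\|^2+\sum_{|j|=2}v_j^2 .
\]
Let $p$ be an equilibrium and let $v=p_{\mc S}-\eta\one$. Lemma \ref{lem:rigid} gives $v^\top Av+\frac12\|Bv\|_1\le0$. Since $v^\top Av\ge-\eta m^2$, we have $\|Bv\|_1<\frac12$. The identity above then yields
\[
\sum_{|j|=2}v_j^2+\|Bv\|_1\big(\tfrac12-\|Bv\|_1\big)\le0 .
\]
So $v$ vanishes on the pairs and $Bv=0$, which implies $v=0$. All players of $\mc S$ therefore randomize. By \eqref{eq:fields}, the indifference of the singletons gives $p_{\mc R}=p^*_{\mc R}$. Hence $p^*$ is the unique equilibrium, and all $k+m=k(k+3)/2$ players randomize in it. For $k=1,2,3$ this number is $2,5,9$, which equals $N(k)$.
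\end{proof}

\end{document}
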